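# A LIMIT THEOREM FOR THE FUNCTIONAL EQUATIONS OF STOCHASTIC GAMES OF SURVIVAL

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Our object is to show that the gambler's ruin problem still has a limit for large fortunes when the coin is replaced by an arbitrary finite zero-sum stochastic game, and to obtain this from a theorem covering a class of non-zero-sum games as well.

Two players, $P$ and $Q$, hold fortunes $x$ and $y$. In each of finitely many states $s$ they choose simultaneously among finitely many actions, as in Shapley [15]. Their choices determine the distribution of a *move* $e$, drawn from a finite list and seen by both. The move names the next state $s(e)$ and adds real amounts $a_e,b_e$ to the fortunes. The probability with which $P$ can force the ruin of $Q$, while staying solvent, is the least nonnegative solution of

$$f_s(x,y)=V_s\big[f_{s(e)}(x+a_e,\,y+b_e)\big],\qquad x,y>0,\tag{1}$$

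with $f_s=0$ for $x\le0$ and $f_s=1$ for $x>0\ge y$. Here $V_s$ is the value of the matrix game played in state $s$.

We shall prove that if $a_e+b_e\le0$ for all moves, then

$$\lim_{t\to\infty}f_s(tx,ty)\tag{2}$$

exists for all but countably many ratios $x/y$. If $a_e+b_e=0$ for all moves, it exists for every positive ratio and satisfies a local Lipschitz estimate depending only on the number of states. We do not assume that the states communicate, that the payoffs are commensurable, or that play must end.

With a single state, (1) is the equation of games of survival in Bellman [4, §§12–13], from which we take the condition $a_e+b_e\le0$. Milnor and Shapley [13] treated the zero-sum game with one real matrix and gave explicit approximations to its value. Blackwell [6] studied large stocks in games of attrition with several commodities, and Romanovskii [14] studied controlled walks in a convex set. In these papers the same matrix is played throughout. Brázdil, Brožek, Etessami and Kučera [8] allow several states, but their players move in turn and there is only one fortune, so that a limit exists by monotonicity. In (2) the two fortunes pull in opposite directions. Optimal policies offer little help, since they can be aperiodic in the fortune even for one player and one state [11].

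The nearest limit theorem for general finite stochastic games is that of Bewley and Kohlberg [5] on the expected average payoff, extended to definable games in [7]. Such limits can fail when the state is hidden [18]. The argument of [5] requires finitely many unknowns, whereas the number of unknowns in (1) grows with the fortunes or is infinite. To our knowledge the existence of (2) is new already for zero-sum games with unit stakes.

We do not identify a limiting differential equation. We compare the game at one large scale with the same game at another, and show that a discrepancy would yield two incompatible solutions of a finite system of inequalities. The use of real algebra on that system descends from [5; 7]. The semicontinuous limits, the state-dependent corrections to a test function, and the doubling of variables come from the theory of viscosity solutions [3; 9; 10], as does the use of a convex change of unknown to gain strictness; cf. [2].

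Sections 2 and 3 contain two preliminary lemmas. The main theorem is stated in §4 and proved in §§5–7. It allows several stocks, under a condition extending $a_e+b_e\le0$, and time limits of any order $t^\alpha$. The zero-sum case occupies §8, and §9 gives a game whose limit is $(x/(x+y))^{1/3}$. In §10 we deduce that a finite stochastic game has a limiting value for every continuous function of its average vector payoff, which contains the convergence of the $n$-stage values proved in [5]. Finally, §11 shows that the condition on the stocks cannot be omitted.

**2. An inequality for the value operator.** Let $S$ be the set of states, and $P_s(e\mid i,j)$ the probability of the move $e$ when actions $i,j$ are chosen in state $s$. For numbers $y_e$ indexed by the moves from $s$, put

$$V_s[y_e]=\operatorname*{Max}_{p}\operatorname*{Min}_{q}\sum_{i,j,e}p_iq_jP_s(e\mid i,j)\,y_e,\tag{1}$$

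where $p,q$ are probability vectors. This function is semialgebraic and nondecreasing in each $y_e$, and

$$V_s[\mu y_e+c]=\mu V_s[y_e]+c,\qquad\mu\ge0.\tag{2}$$

In particular it is nonexpansive in the maximum norm.

For $0<\epsilon\le1/2$ we write throughout

$$\kappa=\epsilon/4,\qquad\psi(r)=r-\kappa r^2 .$$

The function $\psi$ is increasing for $r\le4$.

LEMMA 1. *Let $y$ and the $y_e$ lie in $[0,1]$, and put $Y=y+\epsilon y^2$, $Y_e=y_e+\epsilon y_e^2$. Then*

$$V_s[\psi(Y_e-Y)]\ge(1+2\epsilon y)\big(V_s[y_e]-y\big).\tag{3}$$

**Proof.** We have $Y_e-Y=(1+2\epsilon y)(y_e-y)+\epsilon(y_e-y)^2$ and $|Y_e-Y|\le2|y_e-y|$. Hence $\psi(Y_e-Y)\ge(1+2\epsilon y)(y_e-y)$. Apply $V_s$ and use (2).

**3. A reduced system.** Fix a nonempty set $A\subset S$ and a real number $\lambda$. Call a move from $s\in A$ *inner* if $s(e)\in A$, and *outer* otherwise. To each outer move attach a constant $m_e$. To each inner move attach a function $\ell_e(\delta)$ which is a finite linear combination of positive powers of $\delta$. For $h\in\mathbb R^A$, $\delta>0$ and $s\in A$, define

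$$R_e=h_{s(e)}-h_s+\ell_e(\delta),\qquad
\Gamma_e=\begin{cases}R_e+\lambda R_e^2,&e\text{ inner},\\ m_e,&e\text{ outer},\end{cases}\qquad
W_s(h,\delta)=V_s[\Gamma_e].\tag{1}$$

LEMMA 2. *The following statements cannot both hold.*

(a) *Along some sequence $(h,\delta)\to0$, we have $W_s(h,\delta)>0$ for all $s\in A$.*

(b) *Along some sequence $(h',\delta')\to0$, we have $W_s(h',\delta')\le0$ for all $s\in A$.*

**Proof.** Choose $r>0$ so that $2|\lambda R_e|<1$ whenever $|h|<r$ and $0<\delta<r$. Let $E$ be the set of $\delta\in(0,r)$ for which some $h$ with $|h|<r$ makes every $W_s(h,\delta)$ positive.

By Wilkie's theorem [17], a subset of the line defined by a first-order formula in real constants, sums, products, inequalities and the exponential function is a finite union of points and intervals. The set $E$ is of this kind. (When the powers are rational, the Tarski–Seidenberg theorem suffices.) If (a) holds, $E$ accumulates at zero, and therefore contains an interval $(0,\delta_0)$.

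If (b) holds as well, we obtain $h,h'$ of norm less than $r$ and *one* value $\delta<r$ with

$$W_s(h',\delta)\le0<W_s(h,\delta),\qquad s\in A.$$

Take $s$ maximizing $h_s-h'_s$. For each inner move from $s$, the number $R_e$ is no larger for $h$ than for $h'$. Since $R+\lambda R^2$ is increasing in the range concerned, $W_s(h,\delta)\le W_s(h',\delta)$, a contradiction.

**4. Equations with several stocks.** Let $z=(z_1,\dots,z_N)$ be a vector of stocks, to which the move $e$ adds $c_e\in\mathbb R^N$. Put $\sigma_i=1$ if stock $i$ belongs to $P$, and $\sigma_i=-1$ if it belongs to $Q$. Write $z\preceq z'$ if $\sigma_iz_i\le\sigma_iz'_i$ for every $i$, and $z\prec z'$ if all these inequalities are strict. *Monotone* will mean nondecreasing for this order. Let $O$ be the open positive orthant.

We measure stock $i$ in units of $t^{\alpha_i}$, where $\alpha_i>0$. In these units a move adds the vector $c_e^t$ with components $t^{-\alpha_i}c_{e,i}$. Let $I=\{i:\alpha_i=1\}$, and let $c_e^I$ be the part of $c_e$ in $\mathbb R^I\subset\mathbb R^N$.

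We also allow $P$ to stop and receive $g^-(z)$, and $Q$ to stop and pay $g^+(z)$. This leads to the equation

$$f_s(z)=\operatorname{Mid}\big\{g^-(z),\ V_s[f_{s(e)}(z+c_e^t)],\ g^+(z)\big\},\qquad z\in\mathbb R^N,\tag{1}$$

where Mid denotes the middle one of three numbers. Our assumptions are these.

(a) A stock outside $I$ is increased by no move.

(b) There are $\pi,\omega\in\mathbb R^I$, with $\pi_i>0$ for all $i\in I$, $\omega\ne0$, $\omega\succeq0$ and $\pi\cdot\omega=0$, such that for each move either $\pi\cdot c_e^I<0$ or $c_e^I$ is a real multiple of $\omega$.

(c) The functions $g^\pm$ are monotone, $0\le g^-\le g^+\le1$, and $g^-=g^+$ outside $O$.

Condition (b) says that, at the prices $\pi$, a move either destroys wealth or transfers some multiple of one fixed bundle between the players.

Successive approximations starting from $g^-$ increase to the least solution of (1), which we denote by $f^t$. Each approximation is monotone, and hence so is $f^t$.

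THEOREM 1. *Assume* (a), (b), (c), *and let $F_s(z)=\limsup_{t\to\infty}f_s^t(z)$. Then*

$$\lim_{t\to\infty}f^t_s(z)=F_s(z)\tag{2}$$

*at every point of continuity of the monotone function $F_s$, and hence for almost every $z$.*

The *pure game of survival* is the following case. We take $g^\pm=0$ when some stock of $P$ is nonpositive, $g^\pm=1$ at the other points outside $O$, and $g^-=0$, $g^+=1$ in $O$. Then $f_s^t(z)$ is the value of the game with initial stocks $t^{\alpha_i}z_i$, endless play counting as a loss for $P$. Indeed, $P$ can guarantee each of the successive approximations, while $Q$ can make $f^t$ a supermartingale along the play.

Conditions (a) and (b) hold in each of the following situations, provided each player has a stock.

(i) *Equation* (1.1) *with $a_e+b_e\le0$.* Take $\pi=(1,1)$ and $\omega=(1,-1)$. In $O$ the function $F_s$ is a nondecreasing function of $x/(x+y)$, so at most countably many ratios are exceptional.

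(ii) *The same game with a time limit.* Give $P$ a third stock, of any exponent $\alpha>0$, which falls by one at each move. Thus, from fortunes $tx,ty$, the probability with which $P$ can win in fewer than $Tt^\alpha$ moves converges for almost every $(x,y,T)$.

(iii) *Games of attrition*, in which all exponents are 1 and no stock ever increases.

(iv) *Arbitrary vector payoffs with a linear time limit*, all exponents being 1. It is enough to give the clock a high price.

An exceptional set is unavoidable in (i). If the moves $(0,-1)$, $(-2,0)$, $(0,-1)$ follow one another cyclically, $f(t,t)$ is alternately 1 and 0 on successive unit intervals of $t$.

**5. Comparison of two scales.** We first choose coordinates. Consider the linear forms on $\mathbb R^I$ which vanish at $\omega$. Those sufficiently close to $\pi$ have positive coefficients and are nonpositive at every $c_e^I$, and we can select a basis from among them. Adjoining the stocks outside $I$, we obtain forms $d_1,\dots,d_{N-1}$ with

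$$d_j(\omega)=0,\qquad d_j(c_e)\le0,\qquad d_j(c_e^t)=t^{-\gamma_j}d_j(c_e),\quad\gamma_j>0.\tag{1}$$

A subset of $\overline O$ on which all the $d_j$ are bounded above is bounded. Complete the coordinates by a form $x$ on $\mathbb R^I$ with $x(\omega)=1$. Derivatives and lengths will refer to the coordinates $(x,d)$, so that $\partial_x$ is differentiation along $\omega$. Call $j$ *active* if $d_j(c_e)\ne0$ for some move.

Replacing $V_s$ by $\beta V_s$ in (4.1), where $0<\beta<1$, gives a monotone least solution $f^{t,\beta}\le f^t$. It tends pointwise to $f^t$ as $\beta\to1$, because each successive approximation is continuous in $\beta$.

Let $t_k$ and $t'_k$ be any two sequences tending to infinity. Enumerate the rational points of $\mathbb R^N$, and choose $\beta_k<1$ so that $f^{t_k}_s-f^{t_k,\beta_k}_s<1/k$ at the first $k$ of them, for all $s$. Put

$$u^k=f^{t_k,\beta_k},\qquad v^k=f^{t'_k}.$$

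Pass to a subsequence along which both converge at every rational point $q$, and define

$$u_s(z)=\inf_{q\succ z}\lim_ku^k_s(q),\qquad v_s(z)=\sup_{q\prec z}\lim_kv^k_s(q).\tag{2}$$

Then $u_s$ is upper and $v_s$ lower semicontinuous. By monotonicity, whenever $z_k\to z$,

$$\limsup u_s^k(z_k)\le u_s(z),\qquad\liminf v_s^k(z_k)\ge v_s(z).\tag{3}$$

For $0<\epsilon\le1/2$ set

$$U_s^k=u_s^k+\epsilon(u_s^k)^2,\qquad U_s=u_s+\epsilon u_s^2,\qquad M(z,z')=\operatorname*{Max}_s\,[U_s(z)-v_s(z')].\tag{4}$$

Call a pair $(z,z')$ *admissible* if $g^-(\zeta)\le g^-(\zeta')$ and $g^+(\zeta)\le g^+(\zeta')$ for all $\zeta$ near $z$ and all $\zeta'$ near $z'$. The admissible pairs form an open set containing every pair with $z\prec z'$.

LEMMA 3. *Let $(\hat z,\hat z')$ be admissible, with $M(\hat z,\hat z')>\epsilon$, and let $B$ be the set of states attaining the maximum in* (4) *there. Suppose that $J,J'$ are polynomials of degree at most two, vanishing at $0$, such that for every $s\in B$*

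$$\begin{aligned}U_s(\hat z+\Delta)-U_s(\hat z)&\le J(\Delta)+o(|\Delta|^2),\\ v_s(\hat z'+\Delta)-v_s(\hat z')&\ge J'(\Delta)+o(|\Delta|^2).\end{aligned}\tag{5}$$

*Write $p=\partial_xJ(0)$, $r_j=\partial_{d_j}J(0)$, $X=\partial_x^2J$, and define $p',r'_j,X'$ likewise from $J'$. Then the following inequalities cannot all hold:*

$$p,p'>0,\qquad\frac X{p^2}<\frac{X'}{p'^2}+\kappa,\qquad\frac{r_j}{p^{\gamma_j}}>\frac{r'_j}{p'^{\gamma_j}}\quad\text{for all active }j.\tag{6}$$

**Proof.** Assuming (6), we shall construct a reduced system which violates Lemma 2.

*The system.* Choose $K>X/p^2$ and $K'<X'/p'^2$ with $K<K'+\kappa$. Put $\lambda=(K'-\kappa)/2$, so that

$$K-2\kappa<2\lambda<K'.\tag{7}$$

For active $j$ choose $\rho_j$ strictly between the last two quotients in (6), and let

$$\ell_e(\delta)=\delta\,x(c_e)+\sum_{j\text{ active}}\rho_j\delta^{\gamma_j}d_j(c_e).$$

Let $U_0$ be one of the numbers $U_s(\hat z)$, $s\in B$, and let $A$ consist of the states of $B$ having this value. On $A$ the number $v_s(\hat z')$ is also a constant, $v_0$. For an outer move put

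$$D_e=U_{s(e)}(\hat z)-U_0,\qquad D'_e=v_{s(e)}(\hat z')-v_0.$$

If $s(e)\notin B$, then $D_e<D'_e$. If $s(e)\in B\setminus A$, then $D_e=D'_e\ne0$. In both cases we can choose $m_e$ with

$$\psi(D_e)<m_e<D'_e.\tag{8}$$

This defines the functions $W_s$.

Since $M>\epsilon$ and $U_s\le u_s+\epsilon$, we have $v_s(\hat z')<u_s(\hat z)$ for $s\in A$. Admissibility and (2) therefore give

$$g^-(\zeta)\le v_s(\hat z')<u_s(\hat z)\le g^+(\zeta')\tag{9}$$

for $\zeta$ near $\hat z$ and $\zeta'$ near $\hat z'$.

*The first scale.* Let $\chi_K(r)=(1-\exp(-Kr))/K$, with $\chi_0(r)=r$. This function is increasing, equals $r-Kr^2/2+O(r^3)$, and satisfies

$$\chi_K(a+r)-\chi_K(a)=\exp(-Ka)\,\chi_K(r).\tag{10}$$

Define

$$T(\hat z+\Delta)=p\,x(\Delta)+\sum_jr_jd_j(\Delta)+L\sum_jd_j(\Delta)^2 .$$

The expansion of $\chi_K(J(\Delta))-T(\hat z+\Delta)$ has no linear part. Its quadratic part is $(X-Kp^2)x(\Delta)^2/2$ on the line $d=0$, and so is negative definite when $L$ is large. By (5), there is a closed ball about $\hat z$ on which, for every $s\in A$, the function $\chi_K(U_s-U_0)-T$ attains its maximum, zero, only at $\hat z$. Taking suprema over this ball, set

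$$h_s^k=\sup\,[\chi_K(U_s^k-U_0)-T],\qquad\delta_k=p/t_k.\tag{11}$$

Rational points $q\succ\hat z$ close to $\hat z$ show that $\liminf h_s^k\ge0$. Now take any points $z_k$ at which the supremum is attained to within $1/k$. By (3), the function $\chi_K(U_s-U_0)-T$ is nonnegative at each of their limit points. Hence $z_k\to\hat z$, and (3) then gives $h_s^k\to0$ and $U_s^k(z_k)\to U_0$. Since the $z_k$ were arbitrary, these limits, and those below, are uniform over all such points.

Fix $s\in A$, a large $k$, and $0<\eta<1/k$. Let $z$ attain the supremum in (11) to within $\eta$, and put

$$\xi_e=U^k_{s(e)}(z+c_e^{t_k})-U_s^k(z),\qquad\mu=\exp\big(-K(U_s^k(z)-U_0)\big).$$

Thus $\mu\to1$. By (9) we have $u_s^k(z)>g^-(z)$, so the equation for $u^k$ gives $u_s^k(z)\le\beta_kV_s[u^k_{s(e)}(z+c_e^{t_k})]$. Also $u_s^k(z)\to u_s(\hat z)>0$. Lemma 1 now yields

$$V_s[\mu\psi(\xi_e)]\ge c\,(1-\beta_k),\tag{12}$$

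where $c>0$ is independent of $k$ and $\eta$.

For an outer move, (3) gives $\limsup\xi_e\le D_e$. Hence $\mu\psi(\xi_e)\le m_e$ for large $k$, by (8).

For an inner move, and large $k$,

$$T(z+c_e^{t_k})-T(z)=\delta_kx(c_e)+\sum_j\Big(\frac{r_j}{p^{\gamma_j}}+o(1)\Big)\delta_k^{\gamma_j}d_j(c_e)\le\ell_e(\delta_k),\tag{13}$$

since $d_j(c_e)\le0$ and $\rho_j<r_j/p^{\gamma_j}$ for active $j$. The point $z+c_e^{t_k}$ lies in the ball. From (10), (11) and (13) we therefore obtain

$$\mu\chi_K(\xi_e)\le R_e+\eta,$$

where $R_e$ is formed from $(h^k,\delta_k)$ and tends to zero.

The function $R\mapsto\mu\psi(\chi_K^{-1}(R/\mu))$ has value 0 and derivative 1 at $R=0$. Its second derivative tends to $K-2\kappa$ as $R\to0$ and $\mu\to1$. By (7), for large $k$,

$$\mu\psi(\xi_e)\le R_e+\lambda R_e^2+2\eta.$$

Substituting these bounds in (12) and letting $\eta\to0$, we find

$$W_s(h^k,\delta_k)\ge c\,(1-\beta_k)>0,\qquad s\in A.\tag{14}$$

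*The second scale.* Put

$$T'(\hat z'+\Delta)=p'x(\Delta)+\sum_jr'_jd_j(\Delta)-L\sum_jd_j(\Delta)^2 .$$

Since $X'>K'p'^2$, the functions $\chi_{K'}(v_s-v_0)-T'$, $s\in A$, have a strict local minimum zero at $\hat z'$ when $L$ is large. On a small closed ball about $\hat z'$ define

$$h_s'^k=\inf\,[\chi_{K'}(v_s^k-v_0)-T'],\qquad\delta'_k=p'/t'_k .$$

As before $h'^k\to0$, and points $z$ attaining the infimum to within $\eta<1/k$ satisfy $z\to\hat z'$ and $v_s^k(z)\to v_0$, uniformly. At such a point let

$$\xi'_e=v^k_{s(e)}(z+c_e^{t'_k})-v_s^k(z),\qquad\mu'=\exp\big(-K'(v_s^k(z)-v_0)\big).$$

For large $k$, (9) gives $v_s^k(z)<g^+(z)$, and hence $V_s[\mu'\xi'_e]\le0$.

For an outer move, (3) and (8) give $\mu'\xi'_e\ge m_e$. For an inner move, the analogue of (13) holds with the inequality reversed, because $\rho_j>r'_j/p'^{\gamma_j}$. Thus $\mu'\chi_{K'}(\xi'_e)\ge R'_e-\eta$, with $R'_e$ formed from $(h'^k,\delta'_k)$. The second derivative of $\mu'\chi_{K'}^{-1}(R/\mu')$ tends to $K'>2\lambda$, so that

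$$\mu'\xi'_e\ge R'_e+\lambda R_e'^2-2\eta .$$

Applying $V_s$ and letting $\eta\to0$, we obtain $W_s(h'^k,\delta'_k)\le0$ for all $s\in A$ and all large $k$. Together with (14), this contradicts Lemma 2.

**6. A maximum principle.** We shall use two facts about semiconvex functions, that is, functions which become convex on addition of a multiple of $|w|^2$. By Alexandrov's theorem, such a function has a second-order Taylor expansion almost everywhere. By Jensen's lemma, if it has a strict local maximum at $w^*$, then for every $r>0$ there is a set of positive measure, within distance $r$ of $w^*$, each point of which becomes a local maximum on addition of some linear function of norm at most $r$. See [9, Theorem A.2 and Lemma A.3].

LEMMA 4. *Let $\Omega\subset\mathbb R^N\times\mathbb R^N$ be compact and nonempty, and let $\Pi(z,z')$ be a smooth function satisfying everywhere*

$$\partial_x\Pi=-\partial_{x'}\Pi>0,\qquad(\partial_{d_j}+\partial_{d'_j})\Pi>0\quad\text{for all active }j.\tag{1}$$

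*If every maximum point of $M-\Pi$ on $\Omega$ is admissible and has $M>\epsilon$, then some maximum point lies on the boundary of $\Omega$.*

**Proof.** Suppose that all the maximum points are interior. For $\theta>0$ define

$$\tilde U_s(z)=\operatorname*{Max}_\zeta\Big[U_s(\zeta)-\frac{|\zeta-z|^2}{2\theta}\Big],\qquad
\tilde v_s(z')=\operatorname*{Min}_{\zeta'}\Big[v_s(\zeta')+\frac{|\zeta'-z'|^2}{2\theta}\Big],\tag{2}$$

and form $\tilde M\ge M$ from these as in (5.4). The extrema in (2) are attained within distance $(3\theta)^{1/2}$ of $z$ and $z'$. The functions $\tilde U_s+|z|^2/2\theta$ and $-\tilde v_s+|z'|^2/2\theta$ are convex.

Since $M$ is upper semicontinuous, maximum points of $\tilde M-\Pi$ on $\Omega$ converge, along a sequence $\theta\to0$, to a maximum point of $M-\Pi$, and the values of $\tilde M$ converge to that of $M$. We may thus fix $\theta$ and an interior maximum point $w^*$ of $\tilde M-\Pi$ such that $\tilde M(w^*)>\epsilon$ and every pair within distance $3\theta^{1/2}$ of $w^*$ is admissible.

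For $w=(z,z')$ let

$$H_s(w)=\tilde U_s(z)-\tilde v_s(z')-\Pi(w)-|w-w^*|^4,\qquad H=\operatorname*{Max}_sH_s.$$

Then $H$ is semiconvex near $w^*$ and has a strict local maximum there.

Almost every $w$ has the following two properties. First, all the $\tilde U_s$ and $\tilde v_s$ have second-order expansions at $z$ and $z'$ respectively. Second, any two of the $H_s$ which agree at $w$ have the same expansion there. To see the latter, observe that almost every point of the set where they agree is a point of density of that set, and that a nonzero polynomial of degree at most two cannot be $o(|\Delta|^2)$ on a set of density one at the origin.

By Jensen's lemma there are points $w_n=(z_n,z'_n)\to w^*$, with both properties, at which $H$ plus a linear function of norm $o(1)$ has a local maximum. Let $B$ be the set of states with $H_s(w_n)=H(w_n)$. Apart from their constant terms, the expansions of $\tilde U_s$ at $z_n$ and of $\tilde v_s$ at $z'_n$ are polynomials $J,J'$ which are *the same for all $s\in B$*.

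We use the notation of Lemma 3 for their coefficients. The first-order conditions at $w_n$ show that $p,p',r_j,r'_j$ converge as $n\to\infty$. By (1), $p$ and $p'$ have the same positive limit, and $r_j-r'_j$ has a positive limit for active $j$. As $\Pi$ is constant in the direction $(\omega,\omega)$, the second-order condition in that direction gives $X-X'\le o(1)$. Moreover $X\ge-1/\theta$ and $X'\le1/\theta$, so both are bounded. It follows that (5.6) holds for large $n$.

It remains to return to $U$ and $v$. For $s\in B$, differentiation shows that the extrema in (2) at $z_n,z'_n$ can be attained only at

$$\hat z=z_n+\theta\nabla J(0),\qquad\hat z'=z'_n-\theta\nabla J'(0).$$

These points do not depend on $s\in B$, and they form an admissible pair for large $n$. For every state and every $\Delta$, (2) gives

$$\begin{aligned}U_s(\hat z+\Delta)&\le\tilde U_s(z_n+\Delta)+|\hat z-z_n|^2/2\theta,\\ v_s(\hat z'+\Delta)&\ge\tilde v_s(z'_n+\Delta)-|\hat z'-z'_n|^2/2\theta,\end{aligned}$$

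with equality when $s\in B$ and $\Delta=0$. Consequently $B$ is exactly the set of states attaining $M(\hat z,\hat z')$, we have $M(\hat z,\hat z')\ge\tilde M(w_n)>\epsilon$, and (5.5) holds. This contradicts Lemma 3.

**7. Existence of the limit.** We now prove Theorem 1. The main step is the inequality

$$u_s(z)\le v_s(z')\qquad\text{whenever }z\prec z'.\tag{1}$$

Suppose instead that $u_s(z^0)-v_s(z'^0)=4\epsilon>0$ for some $s$ and some $z^0\prec z'^0$. Choose $\tau>0$ with $\sigma_i(z_i'^0-z_i^0)\ge2\tau$ for all $i$, and let

$$\Pi(z,z')=2\sum_i\exp\big(n[\sigma_i(z_i-z'_i)+\tau]\big)+\frac1n\sum_j\big(\exp d_j(z)+\exp d_j(z')\big),$$

with $n$ so large that $\Pi(z^0,z'^0)<\epsilon$. The first sum depends only on $z-z'$, the second does not involve $x$ or $x'$, and the numbers $\sigma_i\omega_i$ are nonnegative and not all zero. Hence (6.1) holds.

The set $Z$ on which $M-\Pi\ge2\epsilon$ is closed and nonempty. On $Z$ we have $\Pi<M\le3/2$, which forces $z\prec z'$ and bounds every $d_j(z)$ and $d_j(z')$ from above. Further, if $(z,z')\in Z$ and $z\prec\zeta\prec z'$, then for a state attaining $M$,

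$$g^-(\zeta)\le v_s(z')<u_s(z)\le g^+(\zeta).$$

By (c), every such $\zeta$ lies in $O$, so $z$ and $z'$ lie in $\overline O$. Therefore $Z$ is bounded. All its points are admissible and have $M>\epsilon$. A closed ball $\Omega$ containing $Z$ in its interior now contradicts Lemma 4, and (1) is proved.

Given $s$ and $z\prec z'$, choose $t_k$ to realize the upper limit of $f_s^t(z)$, and $t'_k$ to realize the lower limit of $f_s^t(z')$. By (5.2), the choice of $\beta_k$, and (1),

$$F_s(z)\le u_s(z)\le v_s(z')\le\liminf_{t\to\infty}f_s^t(z').$$

If $F_s$ is continuous at $z'$, we let $z\to z'$ and obtain (4.2).

Finally, a monotone function is continuous at $z$ as soon as its restriction to the line through $z$ with direction $(\sigma_1,\dots,\sigma_N)$ is continuous there. Each such line contains only countably many discontinuities, so the discontinuities form a null set. The theorem follows.

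**8. Zero-sum games.** When money only changes hands, the exceptional ratios disappear.

THEOREM 2. *In* (1.1) *let $a_e+b_e=0$ for every move, and let $\nu$ be the number of states. Then*

$$\Phi_s(\xi)=\lim_{t\to\infty}f_s\big(\xi t,(1-\xi)t\big)\tag{1}$$

*exists for every $0<\xi<1$, uniformly on compact subintervals, and*

$$0\le\Phi_s(\xi')-\Phi_s(\xi)\le\frac{\nu\,(\xi'-\xi)}{\operatorname{Min}(\xi,\,1-\xi')},\qquad0<\xi<\xi'<1.\tag{2}$$

**Proof.** Define $\Phi_s$ at first as the upper limit. Our coordinates are $x$ and $d=x+y$, and $d$ is not active. By Theorem 1, for any sequences $t_k,t'_k$, the functions $u_s$ and $v_s$ are given in $O$ by the right and left limits of $\Phi_s$ at $x/d$. Every pair of points of $O$ is admissible.

Put $\tau=\xi'-\xi$, let $b$ be the right side of (2), and let

$$D(x)=\operatorname*{Max}_s\,[\Phi_s(x+\tau)-\Phi_s(x)],\qquad0<x<1-\tau.$$

Each bracket is nonnegative and has integral at most $\tau$, so $\int D\le\nu\tau$. Hence $D\le b$ on a set of positive measure in each of the intervals $(0,\xi)$ and $(\xi,1-\tau)$. Choose $x_1$ in the first set and $x_2$ in the second so that all the $\Phi_s$ are continuous at $x_i$ and $x_i+\tau$.

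Suppose that $D(\xi)>b+\epsilon$ for some $0<\epsilon\le1/2$. Take $x_2+\tau<x_3<1$ and $0<r<1-x_3$. Let $\Omega\subset O\times O$ be the box

$$x_1\le x\le x_3,\qquad x_1\le x'\le x_2,\qquad|d-1|\le r,\qquad|d'-1|\le r,$$

and let

$$\Pi_n=n^{-1}\exp\big(n(x-x'-\tau)\big)+n(d-1)^2+n(d'-1)^2 .$$

The point $x=\xi'$, $x'=\xi$, $d=d'=1$ shows that the maximum of $M-\Pi_n$ is at least $D(\xi)-1/n$. For large $n$, Lemma 4 therefore supplies a maximum point on the boundary of $\Omega$.

The values of $\Pi_n$ at these points are bounded. A limit point consequently has $d=d'=1$ and $x\le x'+\tau$, and it has $M\ge D(\xi)$ by upper semicontinuity. Being on the boundary, it satisfies either $x=x_1$, or $x'=x_i$ with $i=1$ or $2$. In the first case $M\le\epsilon$, and in the second $M\le D(x_i)+\epsilon\le b+\epsilon$. Both are impossible.

Thus $D(\xi)\le b$, which is (2). In particular $\Phi_s$ is continuous, and Theorem 1 gives (1) at every point. The convergence is locally uniform because the functions are nondecreasing in $\xi$ and their limit is continuous.

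**9. A zero-sum game with a nonlinear limit.** For a coin, the limit is $0$, $\xi$ or $1$. Two states are enough to produce something else. The example adds a coin to the familiar game of hide-or-run; cf. [1].

In the first state $P$ waits or runs, and $Q$ holds or throws. If $P$ waits and $Q$ holds, one unit is staked on a fair coin. If $P$ runs and $Q$ throws, play passes to a second state, in which $P$ loses one unit at every move forever. In the other two cases $P$ wins one unit.

For an integer total $d$, write $f(n)$ for the value in the first state when $P$ holds $n$. Then $f(0)=0$, $f(d)=1$, and, as $f$ is nondecreasing,

$$f(n)=\operatorname{val}\begin{pmatrix}\tfrac12[f(n-1)+f(n+1)]&f(n+1)\\ f(n+1)&0\end{pmatrix}=\frac{2f(n+1)^2}{3f(n+1)-f(n-1)}\tag{1}$$

for $0<n<d$; downward induction shows that these values are positive.

Put $q_n=f(n+1)/f(n)-1$. Equation (1) becomes $q_n(1+2q_n)=1-f(n-1)/f(n)$. Hence $q_1=1/2$, the $q_n$ are positive and independent of $d$, and

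$$\frac1{q_n}=\frac1{q_{n-1}}+1+\frac2{1+2q_n},\qquad n\ge2.$$

It follows first that $q_n\to0$, and then that $q_n\sim1/(3n)$. If $n/d\to\xi\in(0,1)$, we obtain

$$f(n)=\prod_{j=n}^{d-1}(1+q_j)^{-1}\longrightarrow\xi^{1/3}.\tag{2}$$

**10. Games of fixed duration.** Let each move now carry a vector payoff $b_e\in\mathbb R^m$, and let $S_n$ be the sum of the first $n$ payoffs.

THEOREM 3. *Let $\varphi$ be any continuous function on $\mathbb R^m$, and let $w_n(s)$ be the value of the $n$-stage game, starting from $s$, in which $Q$ pays $\varphi(S_n/n)$ to $P$. Then $w_n(s)$ converges as $n\to\infty$.*

For linear $\varphi$ this is the theorem of Bewley and Kohlberg [5]. With a single state, limits of this kind underlie Vieille's theorem on weak approachability [16].

**Proof.** By rescaling and uniform approximation, we may assume that the components of $b_e$ lie in $[-1,1]$ and that $\varphi$ is Lipschitz with values in $[0,1]$. For $(y_0,y)\in\mathbb R^{1+m}$ put

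$$\varphi^\pm(y_0,y)=\varphi(y)\pm C|1-y_0|.$$

If $C$ is large, the value of the $n$-stage game after any $k\le n$ moves lies between $\varphi^-(k/n,S_k/n)$ and $\varphi^+(k/n,S_k/n)$.

Give $P$ stocks $p\in\mathbb R^{1+m}$ and a clock, and give $Q$ stocks $q\in\mathbb R^{1+m}$, all of exponent 1. A move adds $(1,b_e)$ to both $p$ and $q$, and lowers the clock by one. This is case (iv) of §4. In $O$ let $g^\pm$ be the truncation to $[0,1]$ of

$$\varphi^\pm\big(\tfrac12(p+q)-(2,\dots,2)\big)+\Lambda\sum_i(p_i-q_i),$$

and outside $O$ use the values of the pure game of survival. For large $\Lambda$ these functions are monotone, so (c) holds.

Let $0<\eta<1/2$. By Theorem 1 there is a point $z$, all of whose stocks are within $\eta$ of 2, at which $f_s^t(z)$ converges. Let $t=n$. For $k\le n$ the position reached from $z$ after $k$ moves lies in $O$, and there $g^\pm$ differs from the truncation of $\varphi^\pm(k/n,S_k/n)$ by at most $C'\eta$. The constant $C'$ is independent of $n$ and $\eta$.

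The values of the $n$-stage game satisfy the recursion (4.1) with these truncations in place of $g^\pm$, and at $k=n$ both truncations equal the final payoff. Since Mid and $V_s$ are nonexpansive, backward induction gives

$$|f_s^n(z)-w_n(s)|\le C'\eta .$$

The upper and lower limits of $w_n(s)$ thus differ by at most $2C'\eta$, and $\eta$ is arbitrary.

**11. A game without a limit.** We show that, without condition (b), convergence may fail on an open set. The doubling device used here is borrowed from the theory of vector addition systems [12].

Consider a pure game of survival in which $P$ owns $x_1,x_2,x_3$ and $Q$ owns $y_1,y_2,y_3$. The stocks $x_3,y_3$ have exponent 2 and the others exponent 1.

In a *round*, $P$ adds $(-1,2)$ to $(x_1,x_2)$ as often as he wishes, and then adds $(1,-1)$ as often as he wishes. Next $Q$ does the same with $(y_1,y_2)$. Neither can prolong a round indefinitely without being ruined. After each round $P$ either starts another or stops. When he stops, $Q$ selects one of the pairs $(x_1,y_3)$ and $(x_3,y_1)$. Both members of that pair then fall by one at each move until a player is ruined. Conditions (a) and (c) are satisfied.

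In scaled units, let the initial position have $X=2x_1+x_2$ and $Y=2y_1+y_2$. In the original units, the largest first stock that $P$ can hold after $k$ rounds lies between $2^{k-1}(tX-3)$ and $2^{k-1}tX$. The same holds for $Q$ with $Y$ in place of $X$. Put

$$A=y_3/X,\qquad B=x_3/Y,$$

and consider the open set of positions in $O$ with $A<B<2A$.

If $t=2^j(AB)^{-1/2}$, then $tA<2^j<tB$, with ratios independent of $j$. For large $j$, by doubling fully and stopping after $j+1$ rounds, $P$ wins with either pair. The value is 1.

If $t=2^{j+1/2}(AB)^{-1/2}$, then $2^j<tA<tB<2^{j+1}$, again with fixed ratios. Let $j$ be large and let $Q$ double fully. If $P$ stops after at most $j+1$ rounds, $Q$ wins with the first pair. If he stops later, $Q$ wins with the second. If he never stops, $Q$ is never ruined. The value is 0.

Some restriction on stocks that can grow is therefore necessary in Theorem 1. The example uses six stocks and two exponents, and it leaves open whether the condition $a_e+b_e\le0$ can be removed from the two-fortune equation (1.1). Our method also gives no rate of convergence.
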